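# Tight Bounds on the Size Loss in the Hardcore Lemma via Sparse Labelings

Claude

*Autonomous unpublished manuscript*

## Abstract

Impagliazzo's hardcore lemma is a basic tool of average-case complexity. It says that if every circuit of size $s$ errs on a $\delta$ fraction of the inputs to an $n$-bit function, then on some distribution of density $\Omega(\delta)$, no circuit of size about $\gamma^2s/\lg(1/\delta)$ predicts the function with advantage $\gamma$. Blanc, Hayderi, Koch and Tan (2024) and Kumar (2025) showed that the factor $\gamma^2$ is unavoidable. The factor $\lg(1/\delta)$ has only been shown necessary for black-box proofs, and Kumar conjectured that it is always necessary. We determine the dependence on $\delta$. For $s\ge\gamma^{-2-\varepsilon}$, the optimal circuit size is $\Theta(\gamma^2s/\Lambda)$, where
$$\Lambda=\min\Big\{\lg\frac1\delta,\ \sqrt{\gamma s},\ \lg\frac{2^n}{s\lg s}\Big\}.$$
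This proves the conjecture when the first term is the smallest, and disproves it in general through a stronger hardcore lemma. Our hard functions come from an idea in the margin theory of boosting.

## 1 Introduction

A function $f:\{-1,1\}^n\to\{-1,1\}$ is *$(s,\delta)$-hard* if every circuit of size at most $s$ disagrees with it on at least a $\delta$ fraction of the inputs. Here circuits have arbitrary gates of fan-in two, and size is the number of gates. Different circuits may err in different places. The hardcore lemma [Imp95] shows that a single part of the domain is nevertheless responsible for the hardness.

Formally, a distribution $\mathcal D$ has *density* $\eta$ if $\mathcal D(x)\le 1/(\eta2^n)$ for all $x$. It is *$(t,\gamma)$-hardcore* for $f$ if every circuit $h$ of size at most $t$ satisfies
$$\Pr_{x\sim\mathcal D}[h(x)=f(x)]<\tfrac12+\gamma .$$
A set is hardcore if the uniform distribution on it is. The version of the lemma with the best known circuit size [KS03, BHK09] gives every $(s,\delta)$-hard function a $(t,\gamma)$-hardcore distribution of density $\Omega(\delta)$, with
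$$t=\Omega\left(\frac{\gamma^2s}{\lg(1/\delta)}\right).\tag{1}$$
The gap between $s$ and $t$ is called the *size loss*. It arises because the proofs are boosting arguments. If no hardcore distribution exists, then small circuits are weak hypotheses for $f$, and a majority vote among $O(\gamma^{-2}\lg(1/\delta))$ of them has error below $\delta$.

Lu, Tsai and Wu [LTW11] proved that strongly black-box arguments must incur this loss. Blanc, Hayderi, Koch and Tan [BHKT24], answering a question of Trevisan, gave the first bound that applies to the statement itself. For constant $\delta$, they found $(s,\delta)$-hard functions whose hardcore distributions all have
$$t=O(\gamma^2s).\tag{2}$$
Kumar [Kum25] then showed that a random junta satisfies (2) whenever $n\le s\le O(2^n/n)$ and $s\ge\gamma^{-2-\varepsilon}$ for a constant $\varepsilon>0$.

The bound (2) does not decrease with $\delta$, and it can be a factor $n$ away from (1). Kumar asked for the right dependence on $\delta$. His Conjecture 1 asserts that (1) is tight for hardcore sets of density $\Omega(\delta)$, for all $\gamma,\delta$ and all $\Omega(\gamma^{-2}\lg(1/\delta))\le s\le O(2^n/n)$.

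### 1.1 Our Results

We answer Kumar's question with matching upper and lower bounds. Call $(n,s,\gamma,\delta)$ *admissible* if $\gamma\in(0,49/100]$, $\delta\in(0,1/100]$, and $n,s\ge2$ are integers with $s\lg s\le2^{n-10}$. For such parameters let
$$\Lambda:=\min\Big\{\lg\frac1\delta,\ \sqrt{\gamma s},\ \lg\frac{2^n}{s\lg s}\Big\}.$$
Our first theorem bounds the size loss from below.

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there is a constant $K$ with the following property. For all admissible parameters with $s\ge\max\{K,\gamma^{-2-\varepsilon}\}$, there is a function $f:\{-1,1\}^n\to\{-1,1\}$ such that*

1. *$f$ is $(s,\delta)$-hard; and*
2. *for every distribution $\mathcal D$, some circuit $h$ of size at most $K\lceil\gamma^2s/\Lambda\rceil$ has $\Pr_{x\sim\mathcal D}[h(x)=f(x)]\ge\frac12+\gamma$.*

The second point places no restriction on $\mathcal D$, so it excludes hardcore sets and distributions of any density. Within its range, the theorem proves Kumar's conjecture whenever $\Lambda=\Omega(\lg(1/\delta))$. For example, this holds for every $\delta\ge2^{-n}$ when $n^4\le s\le2^{0.99n}$.

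Our second theorem shows that the other two terms in $\Lambda$ belong there.

**Theorem 2.** *There is a universal constant $c>0$ with the following property. For all admissible parameters with $t:=\lfloor c\gamma^2s/\Lambda\rfloor\ge1$, and every $(s,\delta)$-hard function $f$,*

1. *$f$ has a $(t,\gamma)$-hardcore distribution of density $\delta/2$; and*
2. *if $\delta2^n\ge s\lg(n+s)$, then $f$ has a $(t,\gamma)$-hardcore set of at least $\delta2^n/4$ points.*

In particular, the hardcore lemma holds with $t=\Omega(\sqrt{\gamma^3s})$ however small $\delta$ is. For instance, take $\gamma=1/10$, $\delta=2^{-n/2}$ and $s=\lceil n^{3/2}\rceil$. Every $(s,\delta)$-hard function then has a hardcore set for circuits of size $\Omega(n^{3/4})$, whereas the conjecture predicts a limit of $O(n^{1/2})$. The conjecture is therefore false in general.

Theorem 2 does not assume $s\ge\gamma^{-2-\varepsilon}$. Theorem 1 shares this assumption with [Kum25], and it is false for $\varepsilon=0$. To see this, let $\gamma=2^{-n/4}$ and $s=\lceil\gamma^{-2}\rceil$. By the minimax theorem, the second point would make $f$ a weighted vote, with margin $2\gamma$, among the $N=n^{O(1)}$ circuits of constant size. Rounding the weights to multiples of $\gamma/N$ would then give a circuit of size $n^{O(1)}<s$ for $f$. We do not determine the optimal loss in the window $s=\gamma^{-2-o(1)}$.

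### 1.2 Related Work

Our starting point is the work of Grønlund, Kamma, Larsen, Mathiasen and Nelson [GKL+19] on generalization lower bounds for boosting, which does not consider circuits. Section 2 describes the idea we take from it.

The closest results are [BHKT24] and [Kum25]. For constant $\delta$, the former also covers part of the window just mentioned. The latter extends a construction of Andreev, Clementi and Rolim [ACR97], which multiplies a small lookup table by a 4-wise independent sign. Lemma 3 below combines that construction with hashing, in the manner of CountSketch [CCF02]. For constant $\gamma$, the underlying saving is the one familiar from Bloom filters [Blo70].

The minimax and sampling steps in the proof of Theorem 2 are Nisan's (see [Imp95]). Our improvements use the uniform distribution and the structure of small circuits, so they do not conflict with [LTW11]. Other work strengthens the lemma in different respects, such as optimal density [Hol05] and general losses [GPT26].

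## 2 Proof Overview

Both proofs are phrased in terms of margins. For $t\ge1$, let $\mathcal H_t$ be the set of $\{-1,1\}$-valued functions with circuits of size at most $t$. This set contains the constants and is closed under negation. Its convex hull $C(\mathcal H_t)$ is the set of *voting classifiers*, and the *margin* of $g\in C(\mathcal H_t)$ at $x$ is $f(x)g(x)$.

The *weight* of a real-valued function $u$ is
$$W_t(u):=\inf\Big\{\sum_h|c_h| \;:\; u=\sum_{h\in\mathcal H_t}c_hh\Big\}.$$
It is subadditive, and $W_t(u)\le1$ exactly when $u\in C(\mathcal H_t)$. For a set $A$, we write $\mathbf 1_A$ for its $0/1$ indicator and put $f_A:=2\cdot\mathbf 1_A-1$.

**Sparse Labelings.** Consider a labeling of $U$ points in which all but $d$ points receive the same label. Grønlund et al. [GKL+19] showed that, with good probability, it is realized with margin $\gamma$ by a vote among a constant hypothesis and $\mathrm{poly}(\gamma^{-1},\ln U)\cdot e^{O(\gamma^2d)}$ random ones. The cost hardly depends on $U$. They enlarged the domain to gain a logarithmic factor in their generalization lower bound.

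We read this as a statement about description length. Take $U$ to be about $d/\delta$. One voter is described by about $\gamma^2d$ bits, while approximating a random sparse labeling to error $\delta$ takes about $d\lg(1/\delta)$ bits. The ratio is exactly the loss in (1). Random hypotheses do not have small circuits, however, so we need a replacement for them.

**Lemma 3.** *Let $A\subseteq\{-1,1\}^k$ have at most $d$ points, and let $b\ge2$ be a power of two. Then for some $r=O(b/\lg b+k\lg b+k^2)$,*
$$W_r(\mathbf 1_A)\le\sqrt{3(1+d/b)}.$$

**Voters That Cannot Read the Input.** The labeling above has at least about $\lg(1/\delta)$ input bits, which can far exceed the size allowed for a voter. In that situation we draw $A$ from a low-density parity-check code. We use the following result of Gallager [Gal63], padding with fixed coordinates to obtain all lengths.

> There are constants $\rho>0$ and $q$ such that for every large enough $k$ there is a set $V_k\subseteq\{-1,1\}^k$ with the following properties. It is defined by at most $k$ checks of the form $\prod_{i\in S}x_i=1$ with $|S|\le q$. It has at least $2^{k/4}$ elements, and any two of them differ in at least $\rho k$ coordinates.

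A few sampled coordinates tell codewords apart, and voters that test some of the checks take care of the remaining inputs. It then suffices to approximate $\mathbf 1_A$ in a weak sense. For $A\subseteq V\subseteq\{-1,1\}^k$, call $u$ a *soft indicator of $A$ in $V$* if
$$u\ge\tfrac34\text{ on }A,\qquad u\le\tfrac14\text{ on }V\setminus A,\qquad u\le3\text{ everywhere}.$$

A lookup table of size $t$ stores about $t\lg t$ bits, and we need $t\lg s$ bits. When $t$ is very small, we therefore store the information in the choice of variables that a voter reads.

**Lemma 4.** *For every $\varepsilon\in(0,1]$ there is a constant $K'$ such that the following holds for all large enough $s$. Suppose that the positive integers $k,t,d$ and the real number $\gamma$ satisfy*
$$k\ge s^{\varepsilon/4}/2,\qquad t\le s^{\varepsilon/12},\qquad s^{-1/2}\le\gamma\le s^{-\varepsilon/6},\qquad\gamma^2d\le81\,t\lg s .$$
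*Draw $a_1,\dots,a_d$ independently and uniformly from $V_k$. With probability at least $1/2$, the set $\{a_1,\dots,a_d\}$ has a soft indicator $u$ in $V_k$ with $W_{K't}(u)\le8/\gamma$.*

**The Improved Hardcore Lemma.** Testing the checks gives margin about $t/k$, so the construction stops at $k\approx t/\gamma$. This is where $\sqrt{\gamma s}$ enters $\Lambda$, and Theorem 2 shows that no construction goes further.

Only $O(t/\gamma)$ variables can be read by an $\Omega(\gamma)$ fraction of the voters. Once these variables are fixed, the vote changes slowly along the edges of the cube. If small margins are extremely rare, the logarithmic Sobolev inequality then forces the vote to have essentially one sign. Hence $f$ is close to a function of $O(t/\gamma)$ variables, and a union bound over their values replaces the dependence on $\delta$. The last term in $\Lambda$ has a simpler source: a large circuit can afford to store its own errors.

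## 3 Tight Bounds on the Size Loss

We now prove both theorems, postponing Lemmas 3 and 4 to Section 4. Besides Gallager's codes and standard tail bounds, we use three classical facts.

- Every function of $m$ bits has a circuit of size $O(2^m/m)$ [Lup58].
- The majority of $T$ bits has a circuit of size $O(T)$.
- The logarithmic Sobolev inequality [Gro75]: for a real function $F$ on a Boolean cube with the uniform measure,
$$\mathbb E[F^2\ln F^2]-\mathbb E[F^2]\ln\mathbb E[F^2]\le\frac12\,\mathbb E\sum_i\big(F(x)-F(x^{i})\big)^2,\tag{3}$$
where $x^i$ is $x$ with coordinate $i$ flipped.

### 3.1 Proof of the Lower Bound

In this subsection, constants may depend on $\varepsilon$, and $s$ is large in terms of $\varepsilon$. Set
$$t:=\lceil\gamma^2s/\Lambda\rceil,\qquad d:=\lceil80\,s\lg s/\Lambda\rceil .$$
The assumption $s\ge\gamma^{-2-\varepsilon}$ gives $\gamma\ge s^{-1/2}$ and $\gamma^2s\ge s^{\varepsilon/3}$. Together with admissibility, it also gives $6.6\le\Lambda\le\sqrt{\gamma s}$. Consequently,
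$$t\Lambda\ge s^{\varepsilon/3},\qquad\Lambda\le t/\gamma,\qquad\gamma^2d\le81\,t\lg s,\qquad d\le13\,s\lg s.\tag{4}$$
The next lemma supplies the sparse labeling.

**Lemma 5.** *There are $k\le n$ and sets $A\subseteq V\subseteq\{-1,1\}^k$ such that*

1. *$f_A$ is $(s,\delta)$-hard on $\{-1,1\}^k$;*
2. *$A$ has a soft indicator $u$ in $V$ with $W_{O(t)}(u)=O(1/\gamma)$; and*
3. *either $V=\{-1,1\}^k$, or $V=V_k$ and $k\le t/\gamma$.*

We derive the theorem first and return to the lemma afterwards.

*Proof of Theorem 1.* Let $f$ apply $f_A$ to the first $k$ coordinates. If a circuit of size $s$ had error below $\delta$ for $f$, some fixing of its other inputs would have error below $\delta$ for $f_A$. So $f$ is $(s,\delta)$-hard.

If $V$ is the whole cube, let $\nu=0$. Otherwise, split the checks of $V_k$ into at most $\lceil k/t\rceil\le2/\gamma$ groups of at most $t$ checks each, and let $\nu(x)$ count the groups containing a check that $x$ violates. The indicator of such a violation equals $(1-h)/2$ for some $h\in\mathcal H_{O(t)}$. In both cases $W_{O(t)}(\nu)\le2/\gamma$, $\nu=0$ on $V$, and $\nu\ge1$ outside $V$.

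The function $u-\frac12-3\nu$ is thus at least $1/4$ on $A$, at most $-1/4$ elsewhere, and has weight $O(1/\gamma)$. Rescaling it gives $g\in C(\mathcal H_{O(t)})$ with margin $\Omega(\gamma)$ at every input.

Taking the majority of three independent voters replaces $g$ by $(3g-g^3)/2$ and multiplies the size of a voter by a constant. The map $z\mapsto(3z-z^3)/2$ is odd and increasing on $[-1,1]$, and it is at least $1.01z$ on $[0,0.98]$. After a constant number of such steps, all margins are therefore at least $2\gamma$.

For every $\mathcal D$ we now have $\mathbb E_{\mathcal D}[fg]\ge2\gamma$. Some voter $h$ then has $\mathbb E_{\mathcal D}[fh]\ge2\gamma$, which is the second point of the theorem. ∎

The hardness in Lemma 5 comes from counting circuits.

**Claim 6.** *Let $k\le s$, and let $V\subseteq\{-1,1\}^k$ have at least $12d\cdot2^{\Lambda/10}$ points. Draw $a_1,\dots,a_d$ independently and uniformly from $V$, and let $A=\{a_1,\dots,a_d\}$. With probability at least $1-s^{-s}$, every circuit of size at most $s$ disagrees with $f_A$ on more than $d/2$ points.*

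*Proof.* Fix a circuit, and let $P$ be the set of points of $V$ on which it outputs $1$. If $|P|>2d$, the circuit errs on more than $d$ points. So assume $|P|\le2d$.

Call an index $i$ *covered* if $a_i\in P\cup\{a_1,\dots,a_{i-1}\}$. Given the earlier points, this has probability at most $3d/|V|$. Uncovered indices yield distinct errors. Hence, if there are at most $d/2$ errors, at least $d/2$ indices are covered. The probability of that is at most
$$2^d\left(\frac{3d}{|V|}\right)^{d/2}\le2^{-\Lambda d/20}\le s^{-4s}.$$
Circuits of size at most $s$ compute at most $(16(s+k)^2)^s\le s^{3s}$ functions, and a union bound finishes the proof. ∎

*Proof of Lemma 5.* In each of three cases we choose $k$ and $V$, and draw $A$ as in Claim 6. Let $b$ be the least power of two with $b\ge t\lg t$. When $t\ge s^{\varepsilon/12}$, (4) gives
$$b/\lg b=O(t),\qquad d/b=O(\gamma^{-2}).\tag{5}$$

*Case 1: $t\ge s^{\varepsilon/12}$ and $\Lambda\le\sqrt t$.* Let $k=\lceil\lg(12d\cdot2^{\Lambda/10})\rceil$ and $V=\{-1,1\}^k$. Then $k=O(\sqrt t)$, and in particular $k\le s$. Write $\lambda=\lg(2^n/(s\lg s))$. Since $\lambda\ge\max\{\Lambda,10\}$,
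$$2^k\le24d\cdot2^{\Lambda/10}\le312\,s\lg s\cdot2^{\lambda/10}\le s\lg s\cdot2^\lambda=2^n .$$
Fix a set $A$ satisfying the conclusion of Claim 6. Every circuit of size $s$ then has error at least
$$d/2^{k+1}\ge2^{-\Lambda/10}/48\ge2^{-\Lambda}\ge\delta,$$
where we used $\Lambda\ge6.6$. By Lemma 3 and (5), we may take $u=\mathbf 1_A$.

In the other two cases, $\Lambda\ge s^{\varepsilon/24}$ by (4). We let $k=\lfloor\Lambda\rfloor$ and $V=V_k$. Then $k\le\min\{n,s,t/\gamma\}$. Moreover, $|V|\ge2^{k/4}\ge12d\cdot2^{\Lambda/10}$, since $\lg d=O(\lg s)=o(\Lambda)$. So Claim 6 applies, and its conclusion gives error at least $d/2^{k+1}\ge2^{-\Lambda}\ge\delta$. It remains to find the soft indicator.

*Case 2: $t\ge s^{\varepsilon/12}$ and $\Lambda>\sqrt t$.* Fix $A$ satisfying the conclusion of Claim 6. Let $I$ be a sequence of $m=\lceil\rho^{-1}\ln(4d)\rceil=O(\lg s)$ independent uniform coordinates, let $A_I=\{a_I:a\in A\}$, and put
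$$u(x):=\Pr_I[x_I\in A_I].$$
Then $0\le u\le1$, and $u=1$ on $A$. For $x\in V\setminus A$, the distance of the code gives $u(x)\le d(1-\rho)^m\le1/4$.

For each fixed $I$, apply Lemma 3 to $A_I\subseteq\{-1,1\}^m$. By (5), the function $x\mapsto\mathbf 1_{A_I}(x_I)$ has weight $O(1/\gamma)$ over $\mathcal H_{O(t)}$. The same bound holds for the average $u$.

*Case 3: $t<s^{\varepsilon/12}$.* By (4), $\Lambda\ge s^{\varepsilon/4}$ and $\gamma\le t/\Lambda\le s^{-\varepsilon/6}$. All hypotheses of Lemma 4 hold. With positive probability, $A$ satisfies the conclusions of both that lemma and Claim 6. ∎

### 3.2 Proof of the Improved Hardcore Lemma

All constants in this subsection are universal. The main step turns a voting classifier with few small margins into a circuit.

**Lemma 7.** *There is a constant $c_0>0$ such that the following holds for all admissible parameters and all $1\le t\le c_0\gamma^2s/\Lambda$. If some $g\in C(\mathcal H_t)$ satisfies $\Pr_x[f(x)g(x)<2\gamma]<\delta/2$ for uniform $x$, then $f$ is not $(s,\delta)$-hard.*

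*Proof of Theorem 2.* We show that $f$ has a $(t,\gamma/4)$-hardcore distribution of density $\delta/2$. Suppose it does not. Since the distributions of density $\delta/2$ form a polytope, the minimax theorem gives $g\in C(\mathcal H_t)$ with $\mathbb E_{\mathcal D}[fg]\ge\gamma/2$ for all of them.

The set $\{x:f(x)g(x)<\gamma/2\}$ then has measure less than $\delta/2$, as otherwise the uniform distribution on it would violate this bound. Replacing $\gamma$ by $\gamma/4$ does not increase $\Lambda$. So for $c\le c_0/16$, Lemma 7 with parameter $\gamma/4$ contradicts the hardness of $f$. This proves the first point.

For the second point, let $\mathcal D$ be the distribution just found and let $m=\delta2^n/2$. Form a set $S$ by including each $x$ independently with probability $m\mathcal D(x)\le1$.

For fixed $h\in\mathcal H_t$, the sum $\sum_{x\in S}f(x)h(x)$ has mean below $\gamma m/2$ and variance at most $m$. By Bernstein's inequality, it reaches $\gamma m$ with probability at most $e^{-\gamma^2m/10}$. Also $\Pr[|S|\le m/2]\le e^{-m/8}$.

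The assumption $t\ge1$ forces $\Lambda\ge1$, so $t\le c\gamma^2s$ and $\gamma^2m\ge t\lg(n+s)/(2c)$. As $|\mathcal H_t|\le(n+s)^{6t}$, for small enough $c$ some $S$ avoids all these events. This set has more than $\delta2^n/4$ points, and on it every $h\in\mathcal H_t$ has correlation below $2\gamma$ with $f$. ∎

Lemma 7 rests on three claims, one for each term in $\Lambda$. Throughout, $B:=\{x:f(x)g(x)<2\gamma\}$, so $\Pr[B]<\delta/2$. The first claim is the usual sampling step.

**Claim 8.** *Let $\phi$ be a Boolean function, and let $h$ be a random element of $\mathcal H_t$ with $\mathbb E_h[\phi(x)h(x)]\ge\gamma$ for all $x$ in a set $G$. For every $r\ge1$, some circuit of size $O(tr/\gamma^2)$ disagrees with $\phi$ on at most $2^{-r}|G|$ points of $G$.*

*Proof.* Take the majority of $T$ independent copies of $h$, where $T$ is the least odd integer with $T\ge2r/\gamma^2$. By Hoeffding's inequality, it errs at a given $x\in G$ with probability at most $e^{-\gamma^2T/2}\le2^{-r}$. Some outcome has at most the expected number of errors. ∎

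The second claim shows that a very small $\delta$ forces $f$ to be close to a function of few variables.

**Claim 9.** *Let $\tau=t/\gamma$ and suppose $\lg(1/\delta)\ge11\tau$. Then there are a set $J$ of at most $4\tau$ coordinates and a function $\phi:\{-1,1\}^J\to\{-1,1\}$ such that*

1. *$\Pr_x[f(x)\ne\phi(x_J)]<\delta$; and*
2. *$\phi(z)\,\mathbb E[g(x)\mid x_J=z]\ge\gamma$ for every $z$.*

*Proof.* Write $g=\sum_h\alpha_hh$ as a convex combination. Let $q_i$ be the total weight of the voters that depend on $x_i$. A voter depends on at most $2t$ variables, so $\sum_iq_i\le2t$. Put $J=\{i:q_i>\gamma/2\}$. Then $|J|\le4\tau$, and
$$|g(x)-g(x^i)|\le2q_i\le\gamma\quad\text{for }i\notin J,\qquad\qquad\sum_{i\notin J}q_i^2\le\gamma t.\tag{6}$$

Fix $z$, and let $\mu$ be the uniform measure on the subcube $x_J=z$. Partition this subcube into
$$P=\{g\ge2\gamma\},\qquad M=\{|g|<2\gamma\},\qquad N=\{g\le-2\gamma\}.$$
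Set $\phi(z)=-1$ if $\mu(P)\le\mu(N)$, and $\phi(z)=1$ otherwise. The two cases are symmetric, so we treat the first. Write $p=\mu(P)$ and $m=\mu(M)$. As $M\subseteq B$,
$$m\le2^{|J|}\delta\le2^{-7\tau}\le e^{-4\tau}.$$

We show that $p\le m$, and may assume $p>0$. On the subcube, let $F=\min\{1,\max\{0,g/\gamma\}\}$. It equals $1$ on $P$ and vanishes outside $P\cup M$. By Jensen's inequality, the left side of (3) is therefore at least
$$\mathbb E_\mu[F^2]\ln\frac1{p+m}\ge p\ln\frac1{p+m}.$$
By (6), $F(x)=F(x^i)$ whenever $x\notin M$ and $i\notin J$. So the right side of (3) is at most $\frac m2\sum_{i\notin J}(2q_i/\gamma)^2\le2\tau m$. Thus
$$p\ln\frac1{p+m}\le2\tau m.\tag{7}$$

We use (7) twice. Since $p\le\mu(N)$ and $\tau\ge2$, we have $p+m\le(1+m)/2\le0.51$, and (7) gives $p\le3\tau m$. It follows that $p+m\le4\tau e^{-4\tau}\le e^{-2\tau}$. Now (7) gives $p\le m$.

Within the subcube, $f$ equals $\phi(z)$ outside $B\cup P$, and $\mu(B\cup P)\le\mu(B)+m\le2\mu(B)$. Averaging over $z$ proves the first point. For the second,
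$$-\mathbb E_\mu[g]\ge2\gamma(1-2m)-2m\ge2\gamma-4m\ge\gamma,$$
because $m\le e^{-4/\gamma}\le\gamma/4$. ∎

The third claim is a weak form of the classical fact that sparse sets have small circuits. We include a proof.

**Claim 10.** *Let $1\le r\le n$ be an integer. Every $E\subseteq\{-1,1\}^n$ with $|E|\le2^{n-r}$ is recognized by a circuit of size $O(n^3+2^{n-r/2}/n)$.*

*Proof.* Identify the cube with $\mathbb F_2^n$ and apply a uniformly random invertible linear map. Call the first $n-r+1$ bits of the image of a point its *prefix*. Two distinct points share a prefix with probability at most $2^{r-1-n}$. Hence, for some map, at least half of the points of $E$ have a prefix that is unique within $E$.

These points can be recognized using $r$ functions of the prefix. One says whether the prefix belongs to such a point, and the others give that point's remaining $r-1$ bits. By Lupanov's bound and the inequality $r(n-r+1)\ge n$, the cost is
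$$O\left(n^2+\frac{r\,2^{n-r}}{n-r+1}\right)=O\left(n^2+\frac{r^2\,2^{n-r}}n\right).$$
At most $2^{n-r-1}$ points remain. Repeat with $r+1,\dots,n$, take the OR of the circuits, and sum the costs. ∎

*Proof of Lemma 7.* Applying Claim 8 to $f$ on the complement of $B$, with $r=\lg(2/\delta)$, gives a circuit with error below $\delta$ and size
$$O(t\lg(1/\delta)/\gamma^2).\tag{8}$$
If $\Lambda=\lg(1/\delta)$, this is $O(c_0s)$, which is at most $s$ for small $c_0$.

Suppose next that $\Lambda=\sqrt{\gamma s}$. Then $t^2/\gamma^3\le c_0^2s$, so a circuit of size $O(t^2/\gamma^3)$ suffices. If $\lg(1/\delta)<11t/\gamma$, then (8) provides one. Otherwise take $J$ and $\phi$ from Claim 9. Draw a voter of $g$ and fix its inputs outside $J$ uniformly at random. The resulting random circuit satisfies the hypothesis of Claim 8 for $\phi$ on all of $\{-1,1\}^J$. With $r=|J|+1$, we obtain a circuit of size $O(t^2/\gamma^3)$ that computes $\phi$ exactly. Its error for $f$ is below $\delta$.

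Finally, suppose $\Lambda=\lg(2^n/(s\lg s))$. Let $r=\lceil2\Lambda\rceil+r_0$ for a constant integer $r_0$. Claim 8 gives a circuit of size $O(tr/\gamma^2)$ whose set $E$ of errors outside $B$ has at most $2^{n-r}$ points.

If $r>n$, then $E$ is empty. Otherwise $\Lambda\le n/2$, so $s\lg s\ge2^{n/2}$ and $n\le4\lg s$. By Claim 10, we can flip the output on $E$ at a cost of
$$O(n^3+2^{n-r/2}/n)=O(\lg^3s+2^{-r_0/2}s).$$
Choose $r_0$ large and then $c_0$ small, noting that $t\ge1$ implies $s\ge1/c_0$. The total size is then at most $s$, and the circuit errs only on $B$. ∎

## 4 Existence of Small Voters for Sparse Labelings

It remains to prove Lemmas 3 and 4. As in [GKL+19], the proof of Lemma 3 finds a good voter for each weighting of the points by anticoncentration of random signs. The proof of Lemma 4 writes the vote down directly.

### 4.1 Lookup Tables

*Proof of Lemma 3.* Let $\theta=1/\sqrt{3(1+d/b)}$. We must show that $\theta\mathbf 1_A\in C(\mathcal H_r)$. By the separating hyperplane theorem, it is enough to find, for each $w:\{-1,1\}^k\to\mathbb R$, a function $h\in\mathcal H_r$ with
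$$\sum_xw(x)h(x)\ge\theta\sum_{a\in A}|w(a)|.\tag{9}$$

Identify the cube with $\mathbb F_2^k$. Let $\pi$ be a uniformly random linear map to $\mathbb F_2^{\lg b}$. It has size $O(k\lg b)$, and two distinct points collide under it with probability $1/b$. Independently, let $\sigma(x)\in\{-1,1\}$ encode the first bit of the value at $x$ of a uniformly random polynomial of degree at most three over $\mathbb F_{2^k}$. These signs are uniform and 4-wise independent, and $\sigma$ has size $O(k^2)$.

For each $j\in\mathbb F_2^{\lg b}$, put $X_j=\sum_{x:\pi(x)=j}w(x)\sigma(x)$, and let $T(j)\in\{-1,1\}$ be its sign. Define $h(x)=\sigma(x)T(\pi(x))$. By Lupanov's bound, $T$ has size $O(b/\lg b)$, so $h\in\mathcal H_r$. The left side of (9) equals $\sum_j|X_j|$.

Fix $\pi$ and let $A_j=A\cap\pi^{-1}(j)$. Four-wise independence gives $\mathbb E X_j^4\le3(\mathbb E X_j^2)^2$, so Hölder's inequality yields $\mathbb E|X_j|\ge(\mathbb E X_j^2/3)^{1/2}$. Discarding the points outside $A$ and applying Cauchy–Schwarz,
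$$\mathbb E_\sigma|X_j|\ge\Big(\frac13\sum_{a\in A_j}w(a)^2\Big)^{1/2}\ge\sum_{a\in A_j}\frac{|w(a)|}{\sqrt{3|A_j|}}.$$
For each $a\in A$ we have $\mathbb E_\pi|A_{\pi(a)}|\le1+d/b$. Summing over $j$ and using the convexity of $z\mapsto z^{-1/2}$ gives $\mathbb E\sum_j|X_j|\ge\theta\sum_{a\in A}|w(a)|$. Some choice of $\pi$ and $\sigma$ therefore satisfies (9). ∎

### 4.2 Sparse Parities

We now work under the hypotheses of Lemma 4, and $o(1)$ refers to $s\to\infty$. Let $V=V_k$, $A=\{a_1,\dots,a_d\}$ and $b=\gamma^2d$. Note that $b\le81\,t\lg s$ and $d\le s^2$. Choose an even constant $K_0\ge14000/\varepsilon$ with $3(1-\rho)^{2K_0}\le1/8$, and set $w=K_0t$.

The code $V$ is a group under the coordinatewise product $xa$. By linear algebra, there is a set $I$ of at least $k/4$ coordinates such that $a\mapsto a_I$ is an isomorphism from $V$ onto $\{-1,1\}^I$. Let $\mathrm{av}_I(x)$ be the average of the coordinates of $x$ in $I$. Let $\Delta(x)$ be the fraction of all $k$ coordinates of $x$ that equal $-1$.

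A *parity* is a product of variables, and it is *trivial* if it equals $1$ throughout $V$. Parities are *independent* if no nonempty product of them is trivial. At a uniform point of $V$, independent parities take independent uniform values.

Define a random parity $\chi$ as a product of $2w$ independent factors. The first $w$ are uniform variables from $I$. Each of the last $w$ is the constant $1$ with probability $1/2$, and otherwise a uniform variable among all $k$. If $\chi'$ is an independent copy, then $\chi\chi'\in\mathcal H_{4w}$ and
$$\beta(x):=\mathbb E[\chi(x)\chi'(x)]=\mathrm{av}_I(x)^{2w}\,(1-\Delta(x))^{2w}\ge0.\tag{10}$$

**Claim 11.** *For every fixed parity $\psi$, the product $\chi\psi$ is trivial with probability at most $\kappa:=(4w/k)^{w/2}$. Moreover, $\kappa e^{8b}\le s^{-3}$.*

*Proof.* Condition on the last $w$ factors of $\chi$. On $V$, their product with $\psi$ agrees with some parity $\psi'$ of the variables in $I$. For uniform $y\in\{-1,1\}^I$, orthogonality of parities shows that the conditional probability equals
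$$\mathbb E_y[\psi'(y)\,\mathrm{av}_I(y)^w]\le\mathbb E_y[\mathrm{av}_I(y)^w]\le\frac{(w-1)!!}{|I|^{w/2}}\le\kappa .$$
For large $s$ we have $4w/k\le8K_0s^{-\varepsilon/6}\le s^{-\varepsilon/7}$, so $\kappa\le s^{-1000t}$. On the other hand, $e^{8b}\le s^{935t}$. ∎

The natural candidate for a soft indicator is $\sum_i\beta(xa_i)$. It gives the parity $\psi$ the coefficient $\sum_i\psi(a_i)$, which is typically of order $\sqrt d$ and thus too large. We reduce the coefficients by adding higher-order terms whose total effect is small at every input.

For $y\in\{-1,1\}^d$, consider the odd part of a Riesz product,
$$\Phi(y):=\frac12\Big(\prod_i(1+\gamma y_i)-\prod_i(1-\gamma y_i)\Big)=\gamma\sum_iy_i+R(y),\qquad R(y)=\sum_{\substack{S\subseteq[d]\\|S|\ge3\text{ odd}}}\gamma^{|S|}\prod_{i\in S}y_i .$$
Let $R_\psi=R(\psi(a_1),\dots,\psi(a_d))$ if $\psi$ is nontrivial, and $R_\psi=0$ otherwise. Put $c_\psi=\sum_i\psi(a_i)+R_\psi/\gamma$ and define
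$$u(x):=\mathbb E_{\chi,\chi'}[c_{\chi\chi'}\,\chi(x)\chi'(x)]=\sum_i\beta(xa_i)+\frac{\xi(x)}\gamma,\qquad \xi(x):=\mathbb E_{\chi,\chi'}[R_{\chi\chi'}\,\chi(x)\chi'(x)].\tag{11}$$
The next three claims bound the weight of $u$ and the two terms in (11). Their probabilities are over $a_1,\dots,a_d$.

**Claim 12.** *With probability at least $3/4$, $W_{4w}(u)\le8/\gamma$.*

*Proof.* For uniform $y$, both products in $\Phi(y)$ are nonnegative and have mean $1$. So $\mathbb E|c_\psi|=\mathbb E|\Phi(y)|/\gamma\le1/\gamma$ for nontrivial $\psi$. For trivial $\psi$ we have $c_\psi=d$, and $\chi\chi'$ is trivial with probability at most $\kappa$.

Since $W_{4w}(u)\le\mathbb E_{\chi,\chi'}|c_{\chi\chi'}|$, the expected weight is at most $1/\gamma+\kappa d\le2/\gamma$. Markov's inequality gives the claim. ∎

**Claim 13.** *With probability $1-o(1)$, every $x$ satisfies $|\xi(x)|\le\gamma/8$.*

*Proof.* We use the standard box-norm argument (see, e.g., [Gow01]). Let $\chi_1,\chi_2,\chi_1',\chi_2'$ be independent copies of $\chi$. Two applications of Cauchy–Schwarz give, for every $x$,
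$$\xi(x)^4\le Q:=\mathbb E\big[R_{\chi_1\chi_1'}R_{\chi_2\chi_1'}R_{\chi_1\chi_2'}R_{\chi_2\chi_2'}\big].$$
The quantity $Q$ is nonnegative and does not depend on $x$. We bound its expectation over the points $a_i$.

Put $\psi=\chi_1\chi_1'$, $\alpha=\chi_1\chi_2$ and $\alpha'=\chi_1'\chi_2'$. The four parities in $Q$ are $\psi$, $\psi\alpha$, $\psi\alpha'$ and $\psi\alpha\alpha'$.

Suppose first that $\psi,\alpha,\alpha'$ are independent. Their values at $a_1,\dots,a_d$ then form independent uniform vectors $y,z,z'\in\{-1,1\}^d$. Expanding $R$, the expected product is
$$\mathbb E[R(y)R(yz)R(yz')R(yzz')]=\sum_{|S|\ge3\text{ odd}}\gamma^{4|S|}\le\sum_{j\ge3}\frac{(d\gamma^4)^j}{j!}\le b^3\gamma^6,$$
where we used $d\gamma^4=b\gamma^2\le1$.

The parities $\psi,\alpha,\alpha'$ fail to be independent with probability at most $\kappa+2\kappa+4\kappa$. This follows from Claim 11 by exposing $\chi_1,\chi_1',\chi_2,\chi_2'$ in that order. In this event we bound the expected product by Hölder's inequality. For uniform $y$, each product in $\Phi$ has $L_4$ norm $(1+6\gamma^2+\gamma^4)^{d/4}\le e^{2b}$. The sum $\gamma\sum_iy_i$ has $L_4$ norm at most $3^{1/4}\sqrt b\le e^{2b}$. Hence each of the four factors has $L_4$ norm at most $2e^{2b}$, and the expected product is at most $16e^{8b}$.

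Altogether,
$$\mathbb E\,Q\le b^3\gamma^6+112\,\kappa e^{8b}=o(\gamma^4).$$
Here we used $b^3\gamma^2\le(81\lg s)^3s^{\varepsilon/4-\varepsilon/3}=o(1)$ and $\kappa e^{8b}\le s^{-3}\le\gamma^4/s$. By Markov's inequality, $Q\le(\gamma/8)^4$ with probability $1-o(1)$. ∎

**Claim 14.** *With probability $1-o(1)$, every $x$ satisfies $\sum_i\mathrm{av}_I(xa_i)^{2w}\le5/2$.*

*Proof.* Let $\eta=k^{-1/3}$. The restrictions of the $a_i$ to $I$ are independent and uniform. By Hoeffding's inequality, $|\mathrm{av}_I(a_ia_j)|\le\eta$ for all $i\ne j$, except with probability at most $2d^2e^{-k^{1/3}/8}=o(1)$. Assume this holds.

Fix $x$, and order the points so that $v_i:=\mathrm{av}_I(xa_i)^2$ is nonincreasing. Let $m=\min\{d,\lceil1/\eta\rceil\}$. The Gram matrix of the unit vectors $(a_i)_I/\sqrt{|I|}$, for $i\le m$, has operator norm at most $1+(m-1)\eta\le2$. Hence $\sum_{i\le m}v_i\le2$, and consequently $v_i\le2\eta$ for every $i>m$. As $2\eta\le s^{-\varepsilon/13}$ for large $s$,
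$$\sum_iv_i^w\le2+d(2\eta)^w\le5/2 .\qquad∎$$

*Proof of Lemma 4.* For large $s$, the conclusions of Claims 12–14 hold together with probability at least $1/2$. We check the three conditions for a soft indicator using (10) and (11).

If $x\in A$, one of the nonnegative terms $\beta(xa_i)$ equals $1$, so $u(x)\ge7/8$. For every $x$ we have $u(x)\le5/2+1/8\le3$. If $x\in V\setminus A$, then $\Delta(xa_i)\ge\rho$ for all $i$, and so
$$u(x)\le\tfrac52(1-\rho)^{2w}+\tfrac18\le\tfrac14 .$$
Claim 12 gives the required weight with $K'=4K_0$. ∎

## 5 Conclusions

For $s\ge\gamma^{-2-\varepsilon}$, we have determined the size loss in the hardcore lemma up to a constant factor. The factor $\lg(1/\delta)$ is inherent until it reaches either $\sqrt{\gamma s}$ or $\lg(2^n/(s\lg s))$, and beyond that point the loss stops growing.

The window $s=\gamma^{-2-o(1)}$ remains open. The example in Section 1.1 shows that the answer there has a different form, since few small circuits exist when $n$ is small. It would also be interesting to know whether sparse labelings give unconditional lower bounds for other results proved by boosting, such as the dense model theorem.
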